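# A Short Proof that Discrete Diffusion Models Attain the Sparse Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blunda, Farghly, Şimşekli and Durmus recently bounded the Kullback–Leibler error of masked and uniform diffusion driven by a smoothed empirical score. Their bounds hold in expectation and with high probability, and are minimax optimal for sparse distributions. Their proof imports three deviation inequalities from Mourtada's work on discrete distribution estimation. We give a short proof that needs none of them. The statistical part uses only the generating function of the sample counts, one Gaussian integral and Markov's inequality. A single explicit solution of the reverse equation then handles both samplers.

## 1 Introduction

A discrete diffusion model generates a sequence by undoing a random corruption of its tokens (Austin et al., 2021; Lou et al., 2024). Tokens are usually either hidden behind a mask or resampled uniformly. There are $M:=K^d$ sequences of length $d$ over $K$ symbols, so a useful guarantee must depend on the part of this space that the data occupy.

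Blunda et al. (2026) prove such a guarantee. Their regularized score is the exact score of

$$
\hat\mu_0(x)=\hat\mu_0^{(\gamma)}(x):=\frac{N_x+\gamma/M}{n+\gamma},\tag{1}
$$

where $N_x$ counts the occurrences of $x$ among $n$ training sequences. Their main theorem bounds the Kullback–Leibler (KL) error of the resulting sampler, simultaneously over the smoothing levels $\gamma$. For data supported on $l$ sequences, a suitable $\gamma$ gives the optimal rate $l\log(eM/l)/n$.

The difficult part is the high-probability bound. Its proof rests on Lemmas 3–5 and Theorem 6 of Mourtada (2026), which split the loss into a Hellinger distance and a contribution from all underestimated states, and then control these terms separately. The Hellinger bound relies in turn on Agrawal (2022). The underestimated states require estimates of $L^p$ norms, because their contribution has a tail heavier than exponential. For uniform diffusion, Blunda et al. also differentiate the KL divergence along two Markov flows and pass to a limit.

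We replace this whole chain, including the imported results, by three steps.

- We split the loss at the *unobserved* states. The factor $\log(M/\gamma)$ then multiplies only the ordinary missing mass, and no Hellinger distance appears.
- We control the missing mass and the remaining term with the same elementary inequality (Lemma 1). For the heavy tail we truncate a logarithm and apply the resulting bound twice. The first application shows that the truncation in the second is inactive.
- We solve the reverse equation by the product rule. This gives a pointwise comparison between the sampler's output and (1), for both corruptions.

**Relation to previous work.** The diffusion theorems are due to Blunda et al. (2026). The effective support sizes, the form of the deviation term and the adaptive smoothing level come from Mourtada (2026). Our contribution is the proof.

Van der Hoeven et al. (2025) also bound likelihood ratios on a good event before bounding the loss. They study other estimators, and their bounds have an iterated logarithm multiplying the alphabet size. In our argument the logarithm multiplies only the confidence term. Shang (2026) determines the expected loss of (1) for deterministic $\gamma$, and the missing mass multiplies $\log(M/\gamma)$ there too. Yoon and Chakraborty (2026) bound the expected loss of uniform diffusion with neural scores.

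Our tools have classical origins. Averaging likelihood ratios over a Gaussian parameter is the method of mixtures (de la Peña et al., 2007). The polynomial $1+g+g^2/2$ is familiar from Catoni (2012), and the self-normalized bound it yields is of the type in Bercu and Touati (2008). Exponential moments of the missing mass were bounded through negative association by McAllester and Ortiz (2003) and Ben-Hamou et al. (2017). The formula for the sampler is a Doob $h$-transform.

**Notation.** The clean state space is $\mathcal X_0:=\{1,\dots,K\}^d$, with $K\ge2$ and $d\ge1$. The sample consists of $n\ge1$ independent draws from a law $\mu$ on $\mathcal X_0$, and $\mathbb E,\mathbb P$ refer to it. We put $a_x:=n\mu(x)=\mathbb EN_x$ and $\mathrm{KL}(\mu\mid\nu):=\sum_{x:\mu(x)>0}\mu(x)\log(\mu(x)/\nu(x))$. For a confidence parameter $\delta\in(0,e^{-1}]$ we write $\tau:=\log(1/\delta)\ge1$. We use $0^0=1$ and $a\vee b=\max\{a,b\}$.

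## 2 Preliminaries

**Discrete diffusion models.** The forward chain lives on a finite set $\mathcal X\supseteq\mathcal X_0$, and laws on $\mathcal X_0$ are extended by zero. It jumps from $y$ to $x$ at rate $Q_t(x,y)=\sigma_tQ_0(x,y)$, and the columns of $Q_0$ sum to zero. The schedule $\sigma\ge0$ satisfies $0<\bar\sigma_t:=\int_0^t\sigma_s\,ds<\infty$ for $t>0$. The transition matrices are $P_{s,t}=\exp((\bar\sigma_t-\bar\sigma_s)Q_0)$, and we set $\alpha_t:=e^{-\bar\sigma_t}$.

In *masked diffusion*, each token independently turns into an absorbing symbol $\mathfrak m$ at rate $\sigma_t$, and $\mathcal X=\{1,\dots,K,\mathfrak m\}^d$. In *uniform diffusion*, each token is independently resampled at rate $\sigma_t$, and $\mathcal X=\mathcal X_0$. For $x\in\mathcal X_0$,

$$
\begin{aligned}
P^{\rm mask}_{0,t}(y,x)&=\prod_{i=1}^d\big[\alpha_t\mathbf 1\{y_i=x_i\}+(1-\alpha_t)\mathbf 1\{y_i=\mathfrak m\}\big],\\
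P^{\rm unif}_{0,t}(y,x)&=\prod_{i=1}^d\big[\alpha_t\mathbf 1\{y_i=x_i\}+(1-\alpha_t)/K\big].
\end{aligned}\tag{2}
$$

**The reverse process.** Fix $T>0$ and let $\hat\mu_t:=P_{0,t}\hat\mu_0$. By (1) and (2), $\hat\mu_t>0$ on $\mathcal X$ for $t>0$. The sampler with score $\hat\mu_t(x)/\hat\mu_t(y)$ has marginals $(\nu_u)_{0\le u<T}$ given by

$$
\partial_u\nu_u=\hat Q_u\nu_u,\qquad \nu_0=\mu_\infty,\qquad
\hat Q_{T-t}(x,y):=\frac{\hat\mu_t(x)}{\hat\mu_t(y)}\,Q_t(y,x)\quad(x\ne y),\tag{3}
$$

where the columns of $\hat Q_u$ sum to zero. The initial law $\mu_\infty$ is the point mass at $\mathfrak m^d:=(\mathfrak m,\dots,\mathfrak m)$ in the masked case, and the uniform law in the uniform case. The output is $\hat\nu:=\lim_{u\uparrow T}\nu_u$.

**Sparsity and lower bounds.** Let $\mathcal P_l$ be the set of laws on $\mathcal X_0$ with at most $l\le M$ atoms, and put

$$
\Lambda_l:=\log(eM/l),\qquad \Gamma_\delta:=l\Lambda_l+\tau\log M .
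$$

Suppose $n,M\ge110$, $2\le l\le\min\{n,M/55\}$ and $e^{-n}<\delta<e^{-2}$. Mourtada (2026, Corollary 1) shows that for every estimator there is a $\mu\in\mathcal P_l$ under which the KL loss is at least $\Gamma_\delta/(320n)$ with probability at least $\delta$. This is the sense in which the rates below are optimal. None of our proofs uses it.

## 3 Statistical rates for masked diffusion

### 3.1 The label-smoothed score

We first check that (3) is the sampler of Blunda et al. Let $y\in\mathcal X$ have $j<d$ unmasked tokens, and let $n_y$ count the training sequences that agree with $y$ at those positions. If $x$ is obtained from $y$ by revealing one more token, their score is

$$
\frac{\alpha_t}{1-\alpha_t}\Big[(1-\varepsilon_y)\frac{n_x}{n_y}+\frac{\varepsilon_y}{K}\Big]
=\frac{\alpha_t}{1-\alpha_t}\cdot\frac{n_x+\gamma K^{-j-1}}{n_y+\gamma K^{-j}},
\qquad \varepsilon_y:=\frac{\gamma K^{-j}}{n_y+\gamma K^{-j}},
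$$

where the first term in the bracket is zero if $n_y=0$. By (2), $\hat\mu_t(y)=\alpha_t^j(1-\alpha_t)^{d-j}(n_y+\gamma K^{-j})/(n+\gamma)$. Their score is therefore $\hat\mu_t(x)/\hat\mu_t(y)$, as they observe.

### 3.2 Upper bounds

The bounds involve two quantities from Mourtada (2026).

**Definition 1.** The effective support size, and the effective missing support size at scale $s>0$, are

$$
k:=\sum_{x\in\mathcal X_0}\min\{1,a_x\},\qquad k^o(s):=\sum_{x\in\mathcal X_0}\min\{e^{1-s\mu(x)},\,s\mu(x)\}.
$$

Let $H:=\{x:a_x\ge1\}$, so that $k=|H|+\sum_{x\notin H}a_x\ge1$. We reduce the loss to two statistics that do not involve $\gamma$:

$$
U:=\sum_xa_x\mathbf 1\{N_x=0\},\qquad R:=\sum_{x\in H}a_x\log\frac{a_x}{N_x\vee1}.
$$

Here $U/n$ is the missing mass. By (1),

$$
n\,\mathrm{KL}(\mu\mid\hat\mu_0)=n\log\Big(1+\frac\gamma n\Big)+\sum_{x:a_x>0}a_x\log\frac{a_x}{N_x+\gamma/M}.
$$

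The first term is at most $\gamma$. The logarithm in the sum is at most $\log\frac{a_x}{N_x\vee1}+\mathbf 1\{N_x=0\}\log\frac M\gamma$, and $\log\frac{a_x}{N_x\vee1}$ is negative for $x\notin H$. Hence

$$
n\,\mathrm{KL}(\mu\mid\hat\mu_0)\le\gamma+U\log\frac M\gamma+R.\tag{4}
$$

The next lemma deals with the dependence between the counts.

**Lemma 1 (Product inequality).** For each $x\in\mathcal X_0$, let $\pi_x$ be a probability measure on $[0,\infty)$, let $\theta_x\ge0$, and set

$$
W_x:=\int r^{N_x}e^{-a_x(r-1)}\,\pi_x(dr).
$$

Then $\mathbb EW_x\le1$ and $\ \mathbb E\prod_x(1+\theta_xW_x)\le\prod_x(1+\theta_x)\le\exp\sum_x\theta_x$.

Taking $\pi_x$ to be the point mass at zero controls $U$. Taking it to be the law of a quadratic polynomial in a Gaussian variable controls $R$.

**Lemma 2.** We have $\mathbb EU\le2k^o(n/2)$. With probability at least $1-\delta$, $\ U\le2k^o(n/2)+2\tau$.

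**Lemma 3.** We have $\mathbb ER\le90k$. With probability at least $1-3\delta$, $\ R\le421k+61\tau\log(e\tau)$.

It remains to relate $\hat\nu$ to $\hat\mu_0$.

**Lemma 4 (Output of the sampler).** For either corruption and every $\gamma>0$, equation (3) has a unique absolutely continuous solution. The limit $\hat\nu$ exists, and

$$
\hat\nu(x)=\hat\mu_0(x)\sum_{y\in\mathcal X}P_{0,T}(y,x)\,\frac{\mu_\infty(y)}{\hat\mu_T(y)}.\tag{5}
$$

For masked diffusion, $\hat\nu=\hat\mu_0$.

These lemmas and (4) give the main theorem. All remaining proofs are in the appendices.

**Theorem 1.** Consider masked diffusion, and write $L_\gamma:=\log(eM/\gamma)$. The following hold with $C=421$.

1. For every map $\gamma:\mathcal X_0^n\to[1,M]$ and every deterministic $\gamma_0\in[1,M]$,

$$
\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu)\le C\,\frac{k+\mathbb E\gamma+k^o(n/8)L_{\gamma_0}}{n}+\log(\gamma_0)\,\mathbb P(\gamma<\gamma_0).
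$$

2. For every $\delta\in(0,e^{-1}]$, with probability at least $1-4\delta$, all $\gamma\in[1,M]$ simultaneously satisfy

$$
\mathrm{KL}(\mu\mid\hat\nu)\le C\,\frac{k+\gamma+k^o(n/112)L_\gamma+(1+L_\gamma)\log\frac1\delta+\log\frac1\delta\log\log\frac1\delta}{n}.
$$

This is Theorem 1 of Blunda et al., with $4\delta$ in place of $12\delta$. Their conditions $\gamma\le n$ and $\delta>e^{-n/6}$, and their lower bounds on $n$ and $M$, are not needed. The case $\gamma=M$ also recovers the deviation bound for the Laplace estimator in Mourtada (2026, Theorem 1).

One misprint should be noted. In the second display of their Theorem 1, the factor $C$ is missing from the terms involving $\delta$. It is present in their Lemma 3, from which the theorem is deduced, and in their Corollary 1. Appendix C shows that the inequality is false without it.

### 3.3 Sparse setting and minimax bounds

The same lemmas give the optimal sparse rates. This includes the choice $\gamma=D_n:=|\{x:N_x>0\}|$, which requires no knowledge of $l$.

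**Corollary 1.** Let $\mu\in\mathcal P_l$, $e^{-M}\le\delta\le e^{-1}$ and $0<c_0\le1\le C_0$, and let $\gamma$ take values in $[1,M]$. There is a constant $C'$, depending only on $(c_0,C_0)$, with the following properties.

1. If $c_0l\le\gamma\le C_0l\Lambda_l$, or if $\gamma=D_n$, then $\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu)\le C'l\Lambda_l/n$.
2. If $c_0l\le\gamma\le C_0\Gamma_\delta$, or if $\gamma=D_n$, then $\mathrm{KL}(\mu\mid\hat\nu)\le C'\Gamma_\delta/n$ with probability at least $1-4\delta$.

## 4 Statistical rates for uniform diffusion

For uniform corruption, the sum in (5) need not equal one. It is an average of the ratios $\mu_\infty/\hat\mu_T$, so an upper bound on $\hat\mu_T$ is all that we need.

**Theorem 2.** Consider uniform diffusion with $\bar\sigma_T\ge\log(dKn)$. Then $\hat\nu\ge e^{-1/n}\hat\mu_0$ pointwise. Both parts of Theorem 1 hold with $C=422$, and Corollary 1 holds as well.

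This recovers Theorem 2 of Blunda et al. under the same condition on the horizon.

## 5 Conclusion

The sparse rates for masked and uniform diffusion follow from the decomposition (4), one product inequality for the counts, and the formula (5). We have not optimized the constants. Like the original theorems, the argument concerns the exact smoothed score and exact simulation. Formula (5) requires the score to be that of a probability distribution, so it does not cover a general trained network.

## References

- R. Agrawal (2022). Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800.
- J. Austin, D. Johnson, J. Ho, D. Tarlow and R. van den Berg (2021). Structured denoising diffusion models in discrete state-spaces. *NeurIPS*.
- A. Ben-Hamou, S. Boucheron and M. Ohannessian (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli* 23.
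- B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18.
- L. Blunda, T. Farghly, U. Şimşekli and A. Durmus (2026). Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48.
- V. de la Peña, M. Klass and T. L. Lai (2007). Pseudo-maximization and self-normalized processes. *Probability Surveys* 4.
- A. Lou, C. Meng and S. Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*.
- D. McAllester and L. Ortiz (2003). Concentration inequalities for the missing mass and for histogram rule error. *JMLR* 4.
- J. Mourtada (2026). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787. Numbering follows the January 2026 version.
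- Z. Shang (2026). Instance-specific sharp convergence rate of the add-$\lambda$ estimator via feature space decomposition. arXiv:2611.01828.
- D. van der Hoeven, J. Olkhovskaia and T. van Erven (2025). Nearly minimax discrete distribution estimation in Kullback-Leibler divergence with high probability. arXiv:2507.17316.
- D. Yoon and S. Chakraborty (2026). Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655.

## A Proofs of Section 3

### A.1 Proofs of Section 3.2

**Proof of Lemma 1.** For any numbers $r_x\ge0$, independence of the draws and $y\le e^{y-1}$ give

$$
\mathbb E\prod_xr_x^{N_x}=\Big(\sum_x\mu(x)r_x\Big)^n\le\exp\sum_xa_x(r_x-1).\tag{6}
$$

Fix $B\subseteq\mathcal X_0$ and take $r_x=1$ outside $B$. Divide by the right-hand side and integrate against $\bigotimes_{x\in B}\pi_x$. This gives $\mathbb E\prod_{x\in B}W_x\le1$. Now expand $\prod_x(1+\theta_xW_x)$ as a sum over $B$. ∎

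**Proof of Lemma 2.** Let each $\pi_x$ be the point mass at zero and put $v_x:=e^{-a_x/2}$, so that $W_x=v_x^{-2}\mathbf 1\{N_x=0\}$. Choose

$$
\theta_x:=v_x(1-v_x)\le\min\{e^{-a_x/2},a_x/2\}.
$$

Then $1+\theta_xW_x$ equals $e^{a_x/2}$ if $N_x=0$, and $1$ otherwise. Lemma 1 gives $\mathbb Ee^{U/2}\le e^{k^o(n/2)}$. The two claims follow from Jensen's and Markov's inequalities. ∎

**Proof of Lemma 3.** For $x\in H$ and $z\ge0$, define

$$
Y_x:=a_x\log\frac{a_x}{N_x\vee1}+N_x-a_x,\qquad
z_x:=\frac{(N_x-a_x)^2}{5(N_x+2a_x)},\qquad
\varphi(z):=1+\log(1+z).
$$

The function $\varphi$ is increasing, and $1\le\varphi(z)\le1+z\le e^z$. Since $\sum_x(N_x-a_x)=0$,

$$
R=\sum_{x\in H}Y_x+\sum_{x\notin H}(N_x-a_x).\tag{7}
$$

In the first two steps we fix $x\in H$ and drop the index, so $a\ge1$.

*Step 1: $Y\le60z\varphi(z)$.* If $N\ge a/4$, then $N\ge1$ and $N+2a\le9N$. Using $\log y\le y-1$, we get $Y\le(N-a)^2/N\le45z$. If $N<a/4$, then $5z\ge(3a/4)^2/(9a/4)=a/4$, so $1\le a\le20z$. As $\log20<3$,

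$$
Y\le a\log a\le20z\log(20z)\le60z\varphi(z).
$$

*Step 2: $e^{2z}\le3W$ for a suitable $\pi$.* Let $\pi$ be the law of $r=1+g+g^2/2>0$, where $g$ is a centered Gaussian of variance $1/a$. Since $r\,(1-g+g^2/2)=1+g^4/4\ge1$ and $1-g+g^2/2\le e^{-g+g^2/2}$, we have $r\ge e^{g-g^2/2}$. Therefore

$$
W\ge\sqrt{\frac a{2\pi}}\int_{\mathbb R}e^{g(N-a)-g^2(N+2a)/2}\,dg=\sqrt{\frac a{N+2a}}\;e^{5z/2}.
$$

The identity $(N-a)^2=(N-4a)(N+2a)+9a^2$ gives $N-4a\le5z$. Thus $(N+2a)/a\le6+5z\le6e^z$, and $W\ge e^{2z}/\sqrt6\ge e^{2z}/3$.

*Step 3: the expectation.* We have $z\varphi(z)\le z+z^2\le e^{2z}/2$, so Steps 1 and 2 give $\mathbb EY_x\le90\,\mathbb EW_x\le90$. The last sum in (7) has mean zero. Hence $\mathbb ER\le90|H|\le90k$.

*Step 4: the tail.* Fix a deterministic level $b\ge1$. By convexity, $e^{sz}\le1+se^z$ for $s\in[0,1]$. Apply this with $s=\min\{\varphi(z_x),b\}/b$, which is at most $e^{z_x}/b$:

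$$
\exp\Big(\frac{z_x\min\{\varphi(z_x),b\}}{b}\Big)\le1+\frac{e^{2z_x}}b\le1+\frac3b\,W_x .
$$

By Lemma 1 with $\theta_x=(3/b)\mathbf 1\{x\in H\}$, the product of the left-hand sides over $H$ has mean at most $e^{3k/b}$. So, by Markov's inequality, with probability at least $1-\delta$,

$$
\sum_{x\in H}z_x\min\{\varphi(z_x),b\}\le3k+b\tau.\tag{8}
$$

Use (8) twice, with $b=1$ and with $b=b_*:=\varphi(3k+\tau)$. The first instance says that $\sum_{x\in H}z_x\le3k+\tau$. It forces $\varphi(z_x)\le b_*$ for every $x\in H$, which removes the minimum from the second instance. Moreover,

$$
b_*\tau=\tau\log(e\tau)+\tau\log\Big(1+\frac{1+3k}\tau\Big)\le\tau\log(e\tau)+4k .
$$

Together with Step 1, this shows that with probability at least $1-2\delta$,

$$
\sum_{x\in H}Y_x\le60\sum_{x\in H}z_x\varphi(z_x)\le420k+60\tau\log(e\tau).
$$

Finally, take $r_x=1$ on $H$ and $r_x=e$ elsewhere in (6). Since $\sum_{x\notin H}a_x\le k$, we get $\mathbb E\exp\sum_{x\notin H}(N_x-a_x)\le e^{(e-2)k}\le e^k$. The last sum in (7) is thus at most $k+\tau$ with probability at least $1-\delta$. Adding the two bounds proves the claim. ∎

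**Proof of Lemma 4.** On each interval $[\epsilon,T]$ with $\epsilon>0$, the entries of $\hat\mu_t$ are continuous and positive. So (3) is a linear system with locally integrable coefficients on $[0,T)$, and it has a unique absolutely continuous solution. Define

$$
h_t(x):=\sum_yP_{t,T}(y,x)\,\frac{\mu_\infty(y)}{\hat\mu_T(y)}.
$$

For almost every $t$ we have $\partial_th_t=-Q_t^\top h_t$ and $\partial_t\hat\mu_t=Q_t\hat\mu_t$. Hence the pointwise product $\hat\mu_th_t$ satisfies

$$
-\partial_t(\hat\mu_th_t)(x)=\sum_{y\ne x}\big[\hat\mu_t(x)Q_t(y,x)h_t(y)-h_t(x)Q_t(x,y)\hat\mu_t(y)\big]=\big(\hat Q_{T-t}(\hat\mu_th_t)\big)(x),
$$

where the terms with $y=x$ have cancelled. Also $\hat\mu_Th_T=\mu_\infty$. It follows that $\nu_{T-t}=\hat\mu_th_t$, and letting $t\downarrow0$ gives (5).

For masked diffusion, only $y=\mathfrak m^d$ contributes to (5). By (2), $P_{0,T}(\mathfrak m^d,x)=(1-\alpha_T)^d$ for every $x\in\mathcal X_0$, so $\hat\mu_T(\mathfrak m^d)$ has the same value. Thus $\hat\nu=\hat\mu_0$. ∎

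### A.2 Proof of Theorem 1

By Lemma 4, the right-hand side of (4) bounds $n\,\mathrm{KL}(\mu\mid\hat\nu)$ for every sample and every $\gamma$.

For the first part, $\gamma\ge1$ and $0\le U\le n$ imply

$$
U\log\frac M\gamma\le U\log\frac M{\gamma_0}+n\log(\gamma_0)\mathbf 1\{\gamma<\gamma_0\}.
$$

Taking expectations and using Lemmas 2 and 3,

$$
n\,\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu)\le90k+\mathbb E\gamma+2k^o(n/2)\log\frac M{\gamma_0}+n\log(\gamma_0)\,\mathbb P(\gamma<\gamma_0).\tag{9}
$$

For the second part, the events of Lemmas 2 and 3 do not involve $\gamma$, and both occur with probability at least $1-4\delta$. When they do, every $\gamma\in[1,M]$ satisfies

$$
n\,\mathrm{KL}(\mu\mid\hat\nu)\le421k+\gamma+2\big(k^o(n/2)+\tau\big)\log\frac M\gamma+61\tau\log(e\tau).\tag{10}
$$

Each term of $k^o(s)/s=\sum_x\min\{e^{1-s\mu(x)}/s,\mu(x)\}$ is nonincreasing in $s$. Hence $k^o(n/2)\le4k^o(n/8)$ and $k^o(n/2)\le56k^o(n/112)$. Substituting these in (9) and (10) proves the theorem. ∎

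### A.3 Proofs of Section 3.3

**Proof of Corollary 1.** We have $k\le l$ and $k^o(s)\le l$. Since $\tau\le M$, we also have $\log(e\tau)\le3\log M$. If $\gamma\ge\gamma_0:=\max\{1,c_0l\}$, then

$$
\log(M/\gamma)\le\log(M/\gamma_0)\le\min\{\log M,\ \Lambda_l+\log(1/c_0)\}.
$$

The claims for the two intervals now follow from (9) and (10).

For $\gamma=D_n$, take $v_x$ and $W_x$ as in the proof of Lemma 2, but choose $\theta_x:=v_x(2-v_x)\in[0,1]$. Then $(1+\theta_xW_x)/2$ equals $e^{a_x/2}$ if $N_x=0$, and $1/2$ otherwise. Lemma 1 gives $\mathbb E[e^{U/2}2^{-D_n}]\le1$. So $\xi:=(U/2-D_n)\vee0$ satisfies $\mathbb P(\xi>s)\le e^{-s}$ for $s\ge0$, and $\mathbb E\xi\le1$.

The function $s\mapsto s\log(eM/s)$ is increasing on $[1,M]$, and $1\le D_n\le l$ almost surely. Inserting $U\le2D_n+2\xi$ in (4) therefore yields

$$
n\,\mathrm{KL}(\mu\mid\hat\nu)\le2l\Lambda_l+2\xi\log M+R.
$$

The same monotonicity gives $\log M\le l\Lambda_l$. Both claims follow from Lemma 3 and the bounds on $\xi$. ∎

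## B Proofs of Section 4

**Proof of Theorem 2.** By (2) and $\alpha_T\le1/(dKn)$, every entry of $P_{0,T}$ is at most

$$
(\alpha_T+1/K)^d\le e^{dK\alpha_T}/M\le e^{1/n}/M.
$$

Hence $\hat\mu_T\le e^{1/n}\mu_\infty$. The columns of $P_{0,T}$ sum to one, so (5) gives $\hat\nu\ge e^{-1/n}\hat\mu_0$. Consequently

$$
n\,\mathrm{KL}(\mu\mid\hat\nu)\le n\,\mathrm{KL}(\mu\mid\hat\mu_0)+1.
$$

The proofs in Appendices A.2 and A.3 now apply, with the extra term $1$ bounded by $k$. ∎

## C The constant in the confidence terms

We show that, whatever the value of $C$, the second part of Theorem 1 fails if $C$ is omitted from the terms involving $\delta$. This is so even with failure probability $12\delta$ and in the parameter range of Blunda et al.

Let $\mu$ be uniform on $J$ sequences, and take $n=J^2$, $\gamma=1$ and $\delta=e^{1-J}$. By Bonferroni's inequality, some atom of $\mu$ is unobserved with probability at least

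$$
J(1-1/J)^n-J^2(1-2/J)^n\ge Je^{-J-1}-J^2e^{-2J}.
$$

Fix $J$ so large that this exceeds $12\delta$, that $e^{-n/6}<\delta<e^{-2}$, and that $Ck^o(n/112)\le CJe^{1-J/112}\le1/2$. Now let $M\to\infty$.

The modified bound would give $n\,\mathrm{KL}(\mu\mid\hat\nu)\le(J-\tfrac12)\log M+O(1)$ with probability at least $1-12\delta$. But an unobserved atom has $\hat\nu$-mass at most $1/M$, which forces $n\,\mathrm{KL}(\mu\mid\hat\nu)\ge J\log M-n\log J$. For large $M$ this is a contradiction.
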